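\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newenvironment{ex}{\begin{example}\normalfont}{\end{example}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\EE}{\mathrm{E}}

\title{Fairness under Competition: A Proof by Recentering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two lenders may each satisfy Equal Opportunity while one group of borrowers is more likely than another to be turned down by both. Gradwohl, Shapira, and Tennenholtz expressed this disparity in terms of the correlations between the lenders' decisions, and found its largest possible value. We give a short, self-contained proof of their theorem. It rests on one observation: the difference between the groups in the expected product of the two decisions does not change when constants are subtracted from the decisions. Subtracting 1 gives the disparity, subtracting the means gives the correlation formula, and subtracting the modes gives the worst case. We also give short proofs of the companion results on welfare, on many lenders, and on overlapping markets, correcting the formula for many lenders.
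\end{abstract}

\section{Introduction}
Fairness requirements are usually imposed on one decision maker at a time. A bank satisfies Equal Opportunity (EO) \citep{hardt2016equality} if applicants who would repay a loan are approved at the same rate in every group. An applicant, however, can approach several banks, and her first concern is whether any of them approves her. \citet{gst}, henceforth GST, call the corresponding requirement on the whole market {\em Equal Opportunity under Competition} (EOC), and determine exactly how badly two EO lenders can violate it.

Their main theorem has two parts, an exact formula and a worst-case value. They obtain the first by computing joint probabilities from the definition of correlation, and the second by passing the Fr\'echet--Hoeffding bounds through the first. Can both be read directly from the EO condition? In this paper we show that they can.

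\paragraph{Contributions}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:correlation} states the main theorem, Proposition~\ref{prop:main}. The following example shows the idea behind our treatment of the worst case.

\begin{ex}\label{ex:rare}
In each of two groups, a lenient lender rejects 20\% of the deserving borrowers and a strict lender rejects 90\%. Both lenders are EO. How far from EOC can the market be?
\end{ex}

Consider the borrowers on whom both lenders act out of character, with the lenient one rejecting and the strict one approving. They make up between 0\% and 10\% of the deserving borrowers of either group. The others rejected by the lenient lender get no offer at all, so the shares with no offer differ across groups by at most 10 percentage points.

Our proof expresses this reasoning as a single identity with two free constants, which we then choose in three ways. We never solve for the joint distribution of the decisions, and we use neither inclusion--exclusion nor any cited bound. The only probabilistic inequality needed is that a subset of an event has probability between zero and that of the event. The original proof is already elementary, so the gain is one of economy: one identity gives both parts of the theorem, for all error rates and all randomized classifiers.

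In Section~\ref{sec:utility} the same identity gives the welfare version of the theorem. Section~\ref{sec:many} treats $n$ lenders, where the formula stated by GST needs a correction. Section~\ref{sec:overlap} treats their other main result, on lenders who serve different borrowers, and obtains its worst case from the fact that an average lies between its extreme terms. Our propositions carry the same numbers as their counterparts in the arXiv version of GST, to which all our comments refer.

\paragraph{Related literature}
The closest work is that of GST, to whom the model and the results are due; theirs is the only earlier proof of the main theorem that we know of. That fair components can form an unfair system was shown before by \citet{bower2017fair}, for sequential decisions, and by \citet{dwork2019fairness}, whose settings include the OR of several classifiers. On the positive side, \citet{grgic2017fairness} use linearity of expectation to show that a random choice among EO classifiers is EO. Our identity uses the same linearity to discard every term except the product of the two decisions.

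The probabilistic ingredients are classical, and we claim only their arrangement. Two $2\times2$ tables with equal margins differ by a multiple of $\left(\begin{smallmatrix}+1&-1\\-1&+1\end{smallmatrix}\right)$, the basic move on contingency tables \citep[see, e.g.,][]{diaconis1998algebraic}, and our identity is this fact written in terms of expectations. Sharp bounds for unions and intersections of events go back to \citet{frechet1935}; see \citet{nelsen2006introduction} for an account through copulas and \citet{hossjer2021sharp} for the resulting bounds on covariances. Complementing an event is a standard way of exchanging the upper and lower bounds, and our use of modes amounts to choosing the complements that make the lower bound zero. Nested and disjoint events are the standard extremal examples, and GST use them too.

\section{Model}\label{sec:model}
A random borrower has features $X$, a group $A\in\{0,1\}$, and an outcome $Y\in\{0,1\}$, and is {\em deserving} if $Y=1$. Lender $\ell$ makes her an offer if $c_\ell(X,A)=1$ and rejects her if $c_\ell(X,A)=0$. We abbreviate this decision to $c_\ell$. Classifiers may be randomized, and may share their randomness.

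Let $\PP_a$ and $\EE_a$ denote probability and expectation conditional on $\{Y=1,A=a\}$, an event we assume to have positive probability. For a random variable $Z$, write
\[\Delta[Z]=\EE_0[Z]-\EE_1[Z].\]

\paragraph{Fairness with a single lender}
A classifier is {\em EO} if $\Delta[c_\ell]=0$. Its {\em false-negative rate} $\beta_\ell=\PP_a[c_\ell=0]$ is then the same in both groups.

\paragraph{Fairness with multiple lenders}
GST measure the unfairness of a market in two ways, the second building on \citet{ben2021protecting}.
\begin{itemize}
\item The {\em level of EOC} is $\abs{\PP_0[\text{some offer}]-\PP_1[\text{some offer}]}$, or equivalently $\abs{\PP_0[\text{no offer}]-\PP_1[\text{no offer}]}$.
\item The {\em level of $v$-EOC} is $\abs{\Delta[v]}$, where $v$ is the borrower's utility from the offers she receives.
\end{itemize}
The {\em worst-case} level is the maximum over all borrower distributions and all EO classifiers with given false-negative rates.

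\section{Equal Opportunity under Competition}\label{sec:EOC}
We first let every lender serve every borrower, and drop this assumption in Section~\ref{sec:overlap}. Complete proofs are in Appendix~\ref{apx:proofs}.

\subsection{Correlations between classifiers}\label{sec:correlation}
An EO classifier has mean $1-\beta_\ell$ and standard deviation $\sigma_\ell=\sqrt{\beta_\ell(1-\beta_\ell)}$ under both $\PP_0$ and $\PP_1$. Let $\rho^a$ be the Pearson correlation of $c_1$ and $c_2$ under $\PP_a$, so that their covariance is $\sigma_1\sigma_2\rho^a$. If $\sigma_1\sigma_2=0$ the covariance vanishes, and we set $\rho^a=0$.

\begin{proposition}[GST]\label{prop:main}
Let $c_1,c_2$ be EO, with false-negative rates $\beta_1,\beta_2\in[0,1]$. Their level of EOC equals $\sigma_1\sigma_2\abs{\rho^0-\rho^1}$, and its worst-case value is
\[\min\{\beta_1,\beta_2\}-\max\{0,\beta_1+\beta_2-1\}.\]
\end{proposition}

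The idea is that, under EO, a term involving just one lender has the same expectation in both groups. Hence $\Delta[(c_1-s_1)(c_2-s_2)]$ does not depend on the constants $s_1$ and $s_2$. According to how we choose them, this one number compares the groups' chances of getting no offer, their covariances, or their chances of receiving both lenders' rarer decisions. The last comparison shows that the worst case is simply the probability of the rarest of the four decisions.

\begin{corollary}
If $\beta_1=\beta_2=\beta$, the worst-case level of EOC is $\min\{\beta,1-\beta\}$.
\end{corollary}

\paragraph{Example~\ref{ex:rare} continued}
The rarest decision is an offer from the strict lender, so the worst-case level is $0.1$. It is reached when, in group 0, this lender's offers all go to borrowers whom the lenient lender rejects, and in group 1 none of them do. The shares with no offer are then 10\% and 20\%.

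\subsubsection{Generalization: $v$-EOC}\label{sec:utility}
Now let deserving borrowers have a common utility $v(c_1,c_2)$, where $v:\{0,1\}^2\to\mathbb R$ is arbitrary, and put
\[\kappa=v(1,1)-v(1,0)-v(0,1)+v(0,0).\]

\begin{proposition}\label{prop:utility}
For two EO classifiers, the level of $v$-EOC is $\abs{\kappa}$ times the level of EOC. It therefore equals $\sigma_1\sigma_2\abs{\kappa(\rho^0-\rho^1)}$, and its worst-case value is $\abs{\kappa}\left(\min\{\beta_1,\beta_2\}-\max\{0,\beta_1+\beta_2-1\}\right)$.
\end{proposition}

GST prove this for borrowers who value zero, one, and two offers at $0$, $1$, and $k$, in which case $\kappa=k-2$.

\subsubsection{Generalization: more than two classifiers}\label{sec:many}
With $n$ lenders, the worst case follows from the classical argument for the bounds of \citet{frechet1935}, which we include for completeness.

\begin{proposition}\label{prop:many}
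Let $c_1,\ldots,c_n$ be EO, with false-negative rates $\beta_1,\ldots,\beta_n$. The worst-case level of EOC is
\[\min_\ell\beta_\ell-\max\Big\{0,\sum_\ell\beta_\ell-(n-1)\Big\}.\]
In particular, it is $\beta$ when all rates equal $\beta\le1-1/n$.
\end{proposition}

GST state the formula with $1$ in place of $n-1$. That expression cannot hold in general, as it equals $-1/3$ for three lenders with rates $2/3$. Their conclusion for equal rates $\beta\le 1-1/n$ is correct.

\subsection{Different sets of borrowers}\label{sec:overlap}
Finally, suppose each of two lenders serves only some of the borrowers, and everyone is served by at least one. A lender is now EO if it rejects the deserving borrowers {\em it serves} at the same rate $\beta_\ell$ in both groups. Here and below, conditions on sets of probability zero are vacuous. Let $\gamma_\ell^a$ be the probability under $\PP_a$ of being served by lender $\ell$, and $\gamma^a$ that of being served by both.

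\begin{definition}\label{def:uncorrelated}
The classifiers are {\em uncorrelated} if, among the deserving borrowers of each group, (i) each lender rejects its exclusive borrowers and its shared borrowers at the same rate, and (ii) a shared borrower is rejected by both lenders with probability $\beta_1\beta_2$.
\end{definition}

We take the shares $\gamma$ and condition (i) within the deserving borrowers of each group. GST do not spell out this conditioning, but their proof uses it.

\begin{proposition}[GST]\label{prop:overlap}
Let $c_1,c_2$ be uncorrelated and EO, with false-negative rates $\beta_1,\beta_2$. Their level of EOC equals
\[\abs{(\gamma_2^0-\gamma_2^1)\beta_1+(\gamma_1^0-\gamma_1^1)\beta_2+(\gamma^1-\gamma^0)\beta_1\beta_2},\]
and its worst-case value, over all such classifiers and served sets, is $\max\{\beta_1,\beta_2\}-\beta_1\beta_2$.
\end{proposition}

Depending on who serves her, a deserving borrower is left without an offer with probability $\beta_1$, $\beta_2$, or $\beta_1\beta_2$. Each group faces an average of these three numbers, and the worst case is the largest minus the smallest.

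\section{Discussion}
The condition $Y=1$ enters our arguments only through the choice of $\PP_0$ and $\PP_1$. Dropping it gives GST's results on Demographic Parity, with $\beta_\ell$ read as the overall rejection rate. We have not revisited their study of post-processing or their experiments, on which the four propositions do not depend.

Recentering works because, up to terms that EO equalizes, every function of two binary decisions is a multiple of their product. With three or more lenders several products remain. This is why a single number governs all common utilities $v(c_1,c_2)$ in a market with two lenders, but not in a larger one.

\appendix
\section{Proofs}\label{apx:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Since $\Delta$ is linear and vanishes on $1$, $c_1$, and $c_2$, the number
\begin{equation}\label{eq:t}
t=\Delta\big[(c_1-s_1)(c_2-s_2)\big]
\end{equation}
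is the same for all real $s_1,s_2$. We choose them in three ways.
\begin{enumerate}
\item {\em Take $s_\ell=1$.} The product is the indicator of no offer, so $\abs{t}$ is the level of EOC.

\item {\em Take $s_\ell$ to be the mean of $c_\ell$.} The two expectations are covariances, so $t=\sigma_1\sigma_2(\rho^0-\rho^1)$.

\item {\em Take $s_\ell\in\{0,1\}$ to be a mode of $c_\ell$.} The event $T_\ell=\{c_\ell\ne s_\ell\}$ has probability $m_\ell=\min\{\beta_\ell,1-\beta_\ell\}\le\frac12$ in both groups. The product is the indicator of $T_1\cap T_2$ times the fixed sign $(-1)^{s_1+s_2}$, so
\[\abs{t}=\big|\PP_0[T_1\cap T_2]-\PP_1[T_1\cap T_2]\big|\le\min\{m_1,m_2\},\]
as both probabilities lie between $0$ and $\min\{m_1,m_2\}$.
\end{enumerate}
Equality holds if $T_1$ and $T_2$ are nested in group 0 and disjoint in group 1. For instance, let $X$ be uniform on $[0,1)$ and independent of $(A,Y)$, and define the classifiers by $T_1=\{X<m_1\}$ and $T_2=\{A/2\le X<A/2+m_2\}$. Finally,
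\[\min\{m_1,m_2\}=\min\{\beta_1,\beta_2,1-\beta_2,1-\beta_1\}=\min\{\beta_1,\beta_2\}-\max\{0,\beta_1+\beta_2-1\},\]
because the last two of the four entries are the first two minus $(\beta_1+\beta_2-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:utility}]
On $\{0,1\}^2$ we have
\[v(c_1,c_2)=v(0,0)+\big(v(1,0)-v(0,0)\big)c_1+\big(v(0,1)-v(0,0)\big)c_2+\kappa c_1c_2.\]
Hence $\Delta[v]=\kappa\,\Delta[c_1c_2]=\kappa t$, by (\ref{eq:t}) with $s_1=s_2=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Put $p_\ell=1-\beta_\ell$. By monotonicity and the union bound, in each group
\[\max_\ell p_\ell\le\PP_a[\text{some offer}]\le\min\Big\{1,\sum_\ell p_\ell\Big\}.\]
The claimed value is the difference between these two bounds. To attain both, let $X$ be uniform on a circle of length 1 and independent of $(A,Y)$, and let lender $\ell$ make offers on an arc of length $p_\ell$. Nest the arcs in group 0, and lay them end to end around the circle in group 1.
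\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
By EO and (i), lender $\ell$ rejects its exclusive deserving borrowers at rate $\beta_\ell$ in each group. Conditioning on whether a borrower is served by lender 1 alone, by lender 2 alone, or by both gives
\[\PP_a[\text{no offer}]=(1-\gamma_2^a)\beta_1+(1-\gamma_1^a)\beta_2+\gamma^a\beta_1\beta_2.\]
Subtracting the case $a=0$ from the case $a=1$ yields the formula. The right side is a weighted average of $\beta_1$, $\beta_2$, and $\beta_1\beta_2$, so it lies between $\beta_1\beta_2$ and $\max\{\beta_1,\beta_2\}$.\footnote{This step replaces the inequality $(\gamma_2^0-\gamma_2^1)\beta_1+(\gamma_1^0-\gamma_1^1)\beta_2\le(\gamma^0-\gamma^1)\max\{\beta_1,\beta_2\}$ in the proof of GST. That inequality fails if $\beta_1>\beta_2$, lender 2 alone serves group 0, and lender 1 alone serves group 1.} Both ends are attained when the lenders reject by independent coin flips, both serve group 1, and only a lender with the larger $\beta_\ell$ serves group 0.
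\end{proof}

\end{document}
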